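# Certified Robust Accuracy Cannot Be Inferred from Convolved Bayes Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified training loses much accuracy, and it is important to know how much of this loss is forced by the data. Zhang and Sun explain the loss through the Bayes error of the data distribution after convolution with the perturbation vicinity. We determine how far this approach can be improved by using other kernels, or all kernels together. For every norm on $\mathbb R^d$ and every $r\in(0,1]$, we construct two $K$-class distributions. The first admits certified robust accuracy 100% at radius $\epsilon$. On the second, no classifier beats chance even at radius $r\epsilon$. Yet their Bayes errors differ by at most $12K e^{-r^2d/140}$ after convolution with *every* kernel, including kernels tailored to the two distributions. For every $L^p$ norm and $r\le 1/2$, the optimal exponent has order $r^{\min(p,2)}d$. In the CIFAR-10 input space with $\epsilon=2/255$, our distributions have optimal certified robust accuracies of 100% and 10%, while all their convolved Bayes errors agree to within $4\times10^{-8}$.

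## 1 Introduction

Neural networks used in safety-critical systems must withstand small, deliberately chosen changes to their inputs. Certified training gives provable guarantees against such changes, but the resulting models are much less accurate than ordinary ones. A bound that holds for all classifiers would tell us whether better training can close the gap.

Zhang and Sun [1] approach this question through Bayes errors. A robust prediction extends the label of an input to its whole vicinity. They therefore convolve the data distribution $D$ with the uniform density $v$ on the vicinity, prove that the Bayes error can only grow, and build their bound on the convolved distribution $D*v$.

The uniform kernel is only one choice. If two inputs with different labels lie close together in high dimension, their vicinities may share very little volume, and the uniform kernel misses the conflict. A wide Gaussian kernel detects it, and even reveals the Euclidean distance between the inputs. One might therefore hope to recover the optimal certified robust accuracy by comparing Bayes errors across many kernels. For the related task of certifying a fixed smoothed classifier, combining noise distributions does give arbitrarily precise certificates [2].

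This work has two objectives. The first is to show that combining kernels cannot recover the optimal certified robust accuracy. We construct a perfectly robust distribution and a completely non-robust one whose Bayes errors are exponentially close under all convolutions simultaneously. The kernels may be unbounded, singular, different for each class, and chosen with full knowledge of both distributions. The second objective is to find where this limit begins. For $L^p$ vicinities, convolved Bayes errors resolve the robustness radius up to a factor of order $d^{\max(1/2,1/p)}$, and no better.

The construction scatters exponentially many small balls of each class. In one distribution the balls are placed independently. In the other they come in clusters with one ball of each class. A kernel of small volume almost never blends two members of a cluster. A kernel of large volume blends so many unrelated balls that the clustering no longer matters.

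## 2 Preliminary and Problem Definition

In this section, we define the quantities to be compared, recall two inequalities, and state the problem.

### 2.1 Robustness in Classification

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$, and write $|S|$ for the volume of $S$. The labels are $1,\dots,K$, where $K\ge2$. A classifier is any Borel map $h$ from inputs to labels.

**Definition 1 (Irreducible robustness error).** A classifier $h$ is *robust* at $(x,y)$ with radius $\epsilon$ if $h=y$ throughout $x+\epsilon B$. For a distribution $D$ of labelled inputs, let
$$R_\epsilon(D)=\inf_h\ \Pr_{(x,y)\sim D}\big[h\text{ is not robust at }(x,y)\text{ with radius }\epsilon\big].$$

Thus $1-R_\epsilon(D)$ is the optimal certified robust accuracy under complete verification. This is the usual notion, for which [1] reports its CIFAR-10 bound. We do not study the stricter notion in [1] that also involves the true labels of neighbours.

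### 2.2 Bayes Errors of Convolved Distributions

The Bayes error $\beta(D)$ is the least probability of misclassification on $D$. A *kernel* $v$ is any Borel probability measure on $\mathbb R^d$. We write $D*v$ for the law of $(x+z,y)$, where $(x,y)\sim D$ and $z\sim v$ are independent.

We also allow the noise to depend on the class, and the priors to be changed.

**Definition 2 (Noise scheme).** A *noise scheme* is a tuple $\mathbf v=(v_1,\dots,v_K)$ of nonnegative Borel measures with total mass 1. Given class-conditional densities $\rho=(\rho_1,\dots,\rho_K)$, its Bayes accuracy is
$$A(\rho,\mathbf v)=\int\max_k\,(\rho_k*v_k)(x)\,dx .$$

A distribution is *balanced* if every class has prior $1/K$. In that case $\beta(D*v)=1-A(\rho,(v/K,\dots,v/K))$. The triangle inequality gives
$$|A(\rho,\mathbf v)-A(\rho',\mathbf v)|\le\max_k\|\rho_k-\rho'_k\|_1. \tag{1}$$

### 2.3 Two Inequalities

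**Sharp Young inequality [3, 4].** For $1<t<\infty$, let $C_t^2=t^{1/t}/t'^{\,1/t'}$, where $1/t+1/t'=1$. If $a,b>1$ and $1/a+1/b=3/2$, then functions on $\mathbb R^d$ satisfy
$$\|f*g\|_2\le (C_aC_b)^d\,\|f\|_a\|g\|_b. \tag{2}$$

**Concentration of self-bounding functions [5].** Let $Z\ge0$ be a function of $N$ independent variables, and let $Z_j$ be a function of all but the $j$-th. If $0\le Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le Z$, then for $t>0$,
$$\Pr[|Z-\mathbb EZ|\ge t]\le2\exp\Big(-\frac{t^2}{2\mathbb EZ+2t/3}\Big). \tag{3}$$

**Problem Definition.** Suppose that we know $\beta(D*v)$, up to a small error, for every kernel $v$. Can we distinguish perfect robustness at radius $\epsilon$ from chance-level robustness at radius $r\epsilon$? How small must the error be?

## 3 A Limit on Robustness Bounds from Bayes Errors

In this section, we prove that the error must be exponentially small.

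**Theorem 1.** *Fix any norm on $\mathbb R^d$, $\epsilon>0$ and $0<r\le1$. Suppose that*
$$\gamma=12K\exp(-r^2d/140)<1 .$$
*There are balanced distributions $D^+$ and $D^-$, with bounded class densities $\rho^+$ and $\rho^-$ supported in $(62\epsilon/r)B$, such that:*

1. *$R_\epsilon(D^+)=0$;*
2. *$R_{r\epsilon}(D^-)=1-1/K$;*
3. *$|A(\rho^+,\mathbf v)-A(\rho^-,\mathbf v)|\le\gamma$ for every noise scheme $\mathbf v$. In particular,*
$$\sup_v|\beta(D^+*v)-\beta(D^-*v)|\le\gamma .$$

*For the $L^p$ norm with $1\le p\le2$, the statement also holds with $\gamma=48K\exp(-r^pd/2400)$ and support in $(2402\epsilon/r)B$.*

By scaling, we take $\epsilon=1$. We first choose the random displacement, or *jitter*, used within a cluster. We then compare the two random constructions for a fixed noise scheme. Finally, we make the comparison hold for all schemes at once.

### 3.1 A small jitter escapes every small set

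**Definition 3 (Admissible jitter).** Let $u$ be a symmetric probability measure on $rB$, let $M\ge60$, and let $\eta\ge e^{-d/140}$. Put $\omega=\eta(1+r/M)^{-d}$. The triple $(u,M,\eta)$ is *admissible* if
$$\|\mathbf 1_S*u\|_2^2\le\omega|S|\qquad\text{for every Borel set }S\text{ with }|S|\le|3.2B|. \tag{4}$$

Condition (4) says that if one jittered copy of a point lands in $S$, a second copy rarely does. It makes no assumption on the shape of $S$.

**Lemma 1.** *Every norm has an admissible triple with $M=60/r$ and $\eta=e^{-r^2d/140}$. The $L^p$ norm, $1\le p\le2$, also has one with $M=2400r^{1-p}$ and $\eta=4e^{-r^pd/2400}$.*

*Proof.* For the first claim, let $u$ be uniform on $rB$. Put $\theta=r^2/42$, $1/a=1/2+\theta$ and $1/b=1-\theta$. Then
$$C_b^2=(1-\theta)^{-(1-\theta)}\theta^\theta\le(e\theta)^\theta,$$
$$\ln C_a^2=\int_0^\theta\ln\frac{4}{e^2(1-4t^2)}\,dt\le\theta\ln\frac4{e^2(1-4\theta^2)}.$$
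We have $\|\mathbf 1_S\|_a=|S|^{1/2+\theta}$ and $\|u\|_b=|rB|^{-\theta}$. So (2) gives
$$\|\mathbf 1_S*u\|_2^2\le\Big(\frac{4\theta\cdot3.2^2}{e\,r^2(1-4\theta^2)}\Big)^{\theta d}|S|\le e^{-\theta d}|S|,$$
because $4\cdot3.2^2<41<42(1-4\theta^2)$. Since $1/140+1/60=1/42$, we have $\omega\ge e^{-\theta d}$, and (4) follows.

For the second claim, put $n=2400/r^p$ and $s=24d^{-1/p}$. Let $w$ be the law of a vector whose coordinates are independent copies of $s(U-U')$, where $U,U'$ are independent Gamma variables of shape $1/n$ and scale 1.

The first two absolute moments of $U-U'$ are at most $2/n$. By Hölder's inequality, so is the $p$-th. Hence $\mathbb E_{z\sim w}\|z\|_p^p\le2\cdot24^2/n\le r^p/2$, and $w(rB)\ge1/2$. Let $u$ be $w$ conditioned on $rB$, so that $u\le2w$.

The Fourier transform of $w$ is $\hat w(\xi)=\prod_i(1+4\pi^2s^2\xi_i^2)^{-1/n}$, so $\int\hat w^{\,n}=(2s)^{-d}$. Let $1/t=1/2-1/n$. Plancherel's theorem and the Hölder and Hausdorff–Young inequalities give
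$$\|\mathbf 1_S*w\|_2\le\|\widehat{\mathbf 1_S}\|_t\,\|\hat w\|_n\le|S|^{1/2}\big(|S|/(2s)^d\big)^{1/n}.$$
The ball $B$ lies in the $L^1$ ball of radius $d^{1-1/p}$, so $|B|\le(2e\,d^{-1/p})^d$. Therefore $|S|/(2s)^d\le(3.2e/24)^d\le e^{-d}$, and $\|\mathbf 1_S*u\|_2^2\le4e^{-2d/n}|S|$. Finally, $M=nr$ gives $\omega\ge4e^{-2d/n}$. ∎

For the rest of Section 3, fix an admissible triple with $12K\eta<1$. This implies
$$\eta<1/24,\qquad d>400,\qquad K\le e^{d/140}.$$
It suffices to prove Theorem 1 with $\gamma=12K\eta$ and support in $Q=(M+2)B$.

### 3.2 Clustering hardly changes the expected Bayes error

Let $\mu$ be uniform on $MB$, and let $\nu=\mu*u$. The density of $\nu$ is at most $1/|MB|$ and vanishes outside $(M+r)B$. Set
$$N=\lceil\eta^3(M/3)^d\rceil\le2\eta^3(M/3)^d .$$
We draw $N$ independent rows $(X_{j1},\dots,X_{jK})$ in one of two ways.

- In the **scattered model**, all $X_{jk}$ are independent with law $\nu$.
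- In the **clustered model**, $X_{jk}=c_j+z_{jk}$, where all $c_j\sim\mu$ and $z_{jk}\sim u$ are independent.

In both models, the points of any one class are independent with law $\nu$. With $\phi=\mathbf 1_B/|B|$, define
$$\rho_k(x)=\frac1N\sum_{j=1}^N\phi(x-X_{jk}).$$
These densities are supported in $Q$.

**Lemma 2.** *For each noise scheme $\mathbf v$, the values of $\mathbb EA(\rho,\mathbf v)$ in the two models differ by at most $4\eta+(K-1)\eta/2$.*

*Proof.* Put $f_k=\phi*v_k$, so that $\sum_k\int f_k=1$ and
$$A(\rho,\mathbf v)=\int\max_k\frac1N\sum_jf_k(x-X_{jk})\,dx .$$
Let $F=\sum_kf_k*\nu$, which has integral 1. Let $T\subseteq(M+r)B$ be the set where the density of $\nu$ is at least $\eta/|(M+r)B|$. Then $\nu(T^c)\le\eta$.

We split $f_k(x-y)$ at the level $\tau(x)=\eta^2NF(x)$ into a light part and a heavy part:
$$l_k(x,y)=\min\{f_k(x-y),\tau(x)\},\qquad g_k(x,y)=\big(f_k(x-y)-\tau(x)\big)_+\mathbf 1_T(y).$$
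The remainder lies between $0$ and $f_k(x-y)\mathbf 1_{T^c}(y)$. Dropping it changes $\mathbb EA$ by at most $\eta$.

*The light part averages out.* Let $\bar l_k(x)=\int l_k(x,y)\,d\nu(y)$. In either model,
$$\mathbb E\max_k\Big|\frac1N\sum_jl_k(x,X_{jk})-\bar l_k(x)\Big|\le\Big(\frac1N\sum_k\int l_k(x,y)^2d\nu(y)\Big)^{1/2}\le\Big(\frac{\tau(x)F(x)}N\Big)^{1/2}=\eta F(x).$$
Thus, in either model, $\mathbb EA$ is within $2\eta$ of the expectation of
$$\tilde A=\int\max_k\Big(\bar l_k(x)+\frac1N\sum_jg_k(x,X_{jk})\Big)dx .$$

*The heavy part rarely sees two points of one row.* Fix $x$. By Markov's inequality, the set $\{y:g_k(x,y)>0\}$ has $\nu$-measure at most $1/(\eta^2N)$. (It is $\nu$-null if $F(x)=0$.) As it lies in $T$, its volume is at most
$$\frac{|(M+r)B|}{\eta^3N}\le\Big(3\cdot\frac{61}{60}\,e^{6/140}\Big)^d|B|\le|3.2B|.$$

Let $S,S'$ have volume at most $|3.2B|$, and let $k\ne k'$. In both models,
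$$\Pr[X_{jk}\in S,\ X_{jk'}\in S']\le\frac{\omega\,(|S|+|S'|)}{2|MB|}. \tag{5}$$
In the clustered model, the left side equals $\int(\mathbf 1_S*u)(\mathbf 1_{S'}*u)\,d\mu$, and (5) follows from Cauchy–Schwarz and (4). In the scattered model, it is at most $|S||S'|/|MB|^2$, and (5) follows from $(3.2/M)^d\le e^{-d/42}\le\omega$.

Apply (5) to the level sets $\{g_k(x,\cdot)>t\}$ and $\{g_{k'}(x,\cdot)>t\}$. Integrating over $t>0$ and summing over pairs gives
$$\sum_{k<k'}\mathbb E\min\{g_k(x,X_{jk}),g_{k'}(x,X_{jk'})\}\le\Delta(x):=\frac{(K-1)\omega}{2|MB|}\sum_k\int g_k(x,y)\,dy. \tag{6}$$
Since $g_k(x,y)\le f_k(x-y)\mathbf 1_T(y)$,
$$\int\Delta\le\frac{K-1}2\,\omega\,(1+r/M)^d=\frac{(K-1)\eta}2 .$$

*Exchanging rows.* We pass from one model to the other one row at a time. Condition on all rows except row $j$, and put
$$a_k=\bar l_k(x)+\frac1N\sum_{i\ne j}g_k(x,X_{ik}),\qquad b_k=\Big(a_k+\frac{g_k(x,X_{jk})}N-\max_{k'}a_{k'}\Big)_+ .$$
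The integrand of $\tilde A$ equals $\max_ka_k+\max_kb_k$. We have $0\le b_k\le g_k(x,X_{jk})/N$ and
$$\sum_kb_k-\sum_{k<k'}\min\{b_k,b_{k'}\}\le\max_kb_k\le\sum_kb_k .$$
Each $b_k$ depends on row $j$ only through $X_{jk}$. Hence $\sum_k\mathbb Eb_k$ is the same for a scattered and a clustered row. By (6), the two values of $\mathbb E\max_kb_k$ lie in a common interval of length $\Delta(x)/N$.

Integrating over $x$ and summing over the $N$ exchanges shows that $\mathbb E\tilde A$ changes by at most $(K-1)\eta/2$. ∎

### 3.3 One sample works for all kernels

Lemma 2 fixes the noise before the points are drawn. A kernel chosen afterwards could, for example, place mass on the differences $X_{j1}-X_{j2}$. We next show that such tailoring has almost no effect.

**Lemma 3.** *In either model, with probability at least $0.8$, every noise scheme $\mathbf v$ satisfies*
$$|A(\rho,\mathbf v)-\mathbb EA(\rho,\mathbf v)|\le9\eta .$$
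*Here the expectation is over a fresh sample, with $\mathbf v$ held fixed.*

*Proof.* Put $\kappa=\eta2^{-d}$ and $\Lambda=d\ln(M+2)$.

*Step 1: localisation.* For a tuple $\mathbf w$ of finite nonnegative measures on $2Q$, define
$$G(\mathbf w)=\int_Q\max_k(\rho_k*w_k),\qquad\bar G(\mathbf w)=\mathbb EG(\mathbf w).$$
Both are homogeneous of degree one in $\mathbf w$. Let $\mathbf v^z$ be $\mathbf v$ translated by $-z$ and restricted to $2Q$. Since $\rho_k$ is supported in $Q$, we have $(\rho_k*v_k)(x+z)=(\rho_k*v_k^z)(x)$ for $x\in Q$. Fubini's theorem gives
$$A(\rho,\mathbf v)=\frac1{|Q|}\int G(\mathbf v^z)\,dz,\qquad\frac1{|Q|}\int\operatorname{mass}(\mathbf v^z)\,dz=2^d. \tag{7}$$

*Step 2: bounding the densities.* Let $H$ be the largest number of balls $X_{jk}+B$ of one class that share a point. Then $\rho_k\le H/(N|B|)$.

Let $W_{jk}$ count the indices $i\ne j$ with $\|X_{ik}-X_{jk}\|\le2$. Given $X_{jk}$, it is binomial with mean at most $N(2/M)^d\le1$, so $\mathbb Ee^{W_{jk}}\le e^2$. As $H\le1+\max_{j,k}W_{jk}$, Jensen's inequality gives
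$$\mathbb EH\le3+\ln(NK)\le\Lambda .$$
Thus $H\le10\Lambda$ with probability at least $0.9$.

*Step 3: reduction to finitely many schemes.* Fix a $(\kappa/d)$-net $\mathcal N\subseteq2Q$ with at most $(5(M+2)d/\kappa)^d$ points. Since $d>400$,
$$\ln(K\cdot\#\mathcal N)\le\Lambda+d^2\le\Lambda^2 .$$
Let
$$m=\Big\lceil\frac{2.5\,\Lambda K(M+2)^d}{N\eta\kappa}\Big\rceil\le\frac{5\Lambda K(M+2)^d}{N\eta\kappa}.$$
A noise scheme $\mathbf w$ on $2Q$ is a probability measure on pairs of a label and a point. Let $\tilde{\mathbf w}$ be the empirical measure of $m$ independent draws from it. Let $\hat{\mathbf w}$ be obtained by rounding the drawn points to $\mathcal N$. Over all $\mathbf w$, there are at most $e^{m\Lambda^2}$ possible values of $\hat{\mathbf w}$. Write $\mathbb E'$ for expectation over the $m$ draws.

We have $|B\cap(B+z)|\ge(1-\|z\|/2)^d|B|$ for $\|z\|\le2$. So a shift by $z$ changes $\phi$ by at most $d\|z\|$ in $L^1$, and rounding changes $G$ by at most $\kappa$. For the sampling error, a variance bound and Cauchy–Schwarz give
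$$\mathbb E'|G(\tilde{\mathbf w})-G(\mathbf w)|\le\int_Q\Big(\frac1m\sum_k\rho_k^2*w_k\Big)^{1/2}\le\Big(\frac{(M+2)^dHK\,G(\mathbf w)}{mN}\Big)^{1/2}\le\eta G(\mathbf w)+\frac{\kappa H}{10\Lambda}.$$
The last step uses the choice of $m$ and the arithmetic–geometric mean inequality. Hence
$$\mathbb E'|G(\hat{\mathbf w})-G(\mathbf w)|\le\eta G(\mathbf w)+\kappa\Big(1+\frac H{10\Lambda}\Big). \tag{8}$$
Averaging (8) over the rows gives
$$\mathbb E'|\bar G(\hat{\mathbf w})-\bar G(\mathbf w)|\le\eta\bar G(\mathbf w)+2\kappa. \tag{9}$$

*Step 4: concentration.* Fix $\hat{\mathbf w}$, put $f_k=\phi*\hat w_k$, and let
$$Z=NG(\hat{\mathbf w})=\int_Q\max_k\sum_jf_k(x-X_{jk})\,dx .$$
Let $Z_j$ be the same integral without row $j$. Let $k(x)$ be the least label attaining the maximum in $Z$. Then
$$0\le Z-Z_j\le\int_Qf_{k(x)}(x-X_{j,k(x)})\,dx\le1,$$
and these integrals sum over $j$ to $Z$. So (3) applies. With $t=\eta\,\mathbb EZ+N\kappa$, it shows that
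$$|G(\hat{\mathbf w})-\bar G(\hat{\mathbf w})|\le\eta\bar G(\hat{\mathbf w})+\kappa \tag{10}$$
fails with probability at most $2e^{-\eta t/3}\le2e^{-N\eta\kappa/3}$.

We claim that $m\Lambda^2\le N\eta\kappa/6$. Since $(N\eta\kappa)^2\ge\eta^{10}(M^2/36)^d$ and $K<1/(12\eta)$, it is enough to check that
$$2.5\,\Lambda^3\le\eta^{11}\Big(\frac{M^2}{36(M+2)}\Big)^d .$$
For $M\ge60$, the right side is at least $(M/41)^d$, and $\Lambda\le3dM/41$. The claim thus follows from $67.5\,d^3\le1.46^{\,d-3}$, which holds for $d>400$.

By a union bound, (10) holds for all $\hat{\mathbf w}$ except with probability at most $2e^{-m\Lambda^2}<0.1$.

*Step 5: conclusion.* With probability at least $0.8$, we have $H\le10\Lambda$ and (10) holds for all $\hat{\mathbf w}$. On this event, (8)–(10) and homogeneity give, for every $\mathbf w$ on $2Q$,
$$|G(\mathbf w)-\bar G(\mathbf w)|\le\eta G(\mathbf w)+(2+\eta)\eta\,\bar G(\mathbf w)+(5+2\eta)\kappa\operatorname{mass}(\mathbf w).$$
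Substitute $\mathbf w=\mathbf v^z$ and use (7). Since $A\le1$ and $2^d\kappa=\eta$, we obtain $|A-\mathbb EA|\le(8+3\eta)\eta\le9\eta$. ∎

### 3.4 The two distributions have opposite robustness

*Proof of Theorem 1.* Choose a clustered sample satisfying Lemma 3, and let $D^-$ be the balanced distribution with its class densities. A draw from $D^-$ has the form $(X_{jk}+z,k)$, where $j$, $k$ and $z\in B$ are independent and uniform.

For fixed $j$ and $z$, all $K$ inputs $X_{jk}+z$ lie within distance $r$ of $c_j+z$. A classifier gives this point only one label, so it is robust with radius $r$ at no more than one of the $K$ examples. A constant classifier attains this bound. Hence $R_r(D^-)=1-1/K$.

Next take a scattered sample. Let $S_k$ consist of the points of $\bigcup_j(X_{jk}+B)$ that are at distance more than 3 from every $X_{ik'}$ with $k'\ne k$. Let $\alpha_k=1-\int_{S_k}\rho_k$. Different classes are independent, so
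$$\mathbb E\sum_k\alpha_k\le K^2N(3/M)^d\le2K^2\eta^3<\eta/72 .$$
Thus $\sum_k\alpha_k\le\eta/2$ with probability at least $35/36$. Choose a sample for which both this bound and Lemma 3 hold. Let $\rho_k^+$ be $\rho_k$ conditioned on $S_k$, and let $D^+$ be the corresponding balanced distribution. Then $\|\rho_k^+-\rho_k\|_1=2\alpha_k\le\eta$.

Points of different sets $S_k$ are more than 2 apart. So the $\sigma$-compact sets $S_k+B$ are disjoint, and predicting $k$ on $S_k+B$ shows that $R_1(D^+)=0$.

Finally, combine Lemma 2, Lemma 3 for each sample, and (1). For every $\mathbf v$,
$$|A(\rho^+,\mathbf v)-A(\rho^-,\mathbf v)|\le\Big(4+\frac{K-1}2+9+9+1\Big)\eta\le12K\eta .$$
The two triples of Lemma 1 give the two versions of the theorem. ∎

## 4 Implications and Tightness

In this section, we answer three research questions about the reach of Theorem 1.

*RQ1: What does the theorem rule out?* It rules out every method that reads only convolved Bayes errors and tolerates a tiny error in them.

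**Corollary 1.** *Let $\gamma$ and $D^-$ be as in Theorem 1. Consider a procedure that accesses $D$ only by querying values $\beta(D*v)$, with any number of adaptive queries. Suppose that, for every $D$, it returns an upper bound on $1-R_\epsilon(D)$ whenever all answers are accurate to within $\gamma$. Then on $D^-$, even with exact answers, it returns at least 1. The true value is $1/K$.*

*Proof.* Exact answers for $D^-$ are answers of accuracy $\gamma$ for $D^+$, whose optimal certified robust accuracy is 1. ∎

For example, take the CIFAR-10 setting of [1]: $d=3072$, $K=10$, and the $L^\infty$ radius $\epsilon=2/255$. Let $r=1$. Since $62\epsilon<1/2$, both distributions fit in $[0,1]^{3072}$ after translation. Their optimal certified robust accuracies are 100% and 10%, while $\gamma=120e^{-3072/140}<4\times10^{-8}$.

*RQ2: Is the exponent optimal?* For $L^p$ vicinities it is, up to a constant factor, and a single kernel attains it.

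**Theorem 2.** *Let $1\le p\le\infty$ and $q=\min(p,2)$. There are constants $c_p,c_p'>0$ with the following property. For every $d$, $\epsilon>0$ and $0<r\le1/2$, some kernel $v$ supported in the $L^p$ ball $\epsilon B$ satisfies, for all $D$,*
$$c_p\,e^{-c_p'r^qd}\,R_{r\epsilon}(D)\le\beta(D*v)\le R_\epsilon(D).$$

*Proof.* Take $\epsilon=1$. A robust prediction stays correct under any noise supported in $B$, which proves the second inequality.

For the first, we use the overlap argument from randomised smoothing [6, 7]. For a density $v$, put
$$o(v)=\inf_{\|z\|\le r}\int\min\{v(x+z),v(x-z)\}\,dx .$$
Let $h$ be a Bayes classifier for $D*v$, and let $e_k(x)=\Pr_{z\sim v}[h(x+z)\ne k]$. This function is continuous in $x$. If $\|x-x'\|\le2r$ and $k\ne k'$, then $e_k(x)+e_{k'}(x')\ge o(v)$. So the open sets $\{e_k<o(v)/2\}+rB$ are disjoint. Predicting $k$ on the $k$-th set and applying Markov's inequality gives
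$$o(v)\,R_r(D)\le2\beta(D*v).$$
It remains to find $v$ on $B$ with large overlap $o(v)$.

The uniform density has $o(v)\ge(1-r)^d\ge2^{-d}$. After adjusting the constants, we may therefore assume that $d\ge7$ and that $r$ is below a constant depending on $p$. We use the standard bound $\int\min\{f,g\}\ge\frac12(\int\sqrt{fg})^2$ for probability densities.

For $p=\infty$, let $v(x)=\prod_i\psi(x_i)^2$, where $\psi(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}$. Here $\|\psi\|_2=1$ and $\|\psi'\|_2=\pi/2$. For $|s|\le r\le1/4$,
$$\int\psi(t+s)\psi(t-s)\,dt\ge1-2s^2\|\psi'\|_2^2\ge e^{-\pi^2r^2}.$$
Hence $o(v)\ge\frac12e^{-2\pi^2r^2d}$.

For $p<\infty$, let $g$ be the density proportional to $\exp(-4d\|x\|^p)$. Under $g$, the variable $4d\|x\|^p$ is Gamma with shape $d/p$. So the mass of $g$ outside $B$ is at most $2^{d/p}e^{-2d}\le e^{-d}$. There is a constant $b_p$ such that, for $x\in B$ and $\|z\|\le r$,
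$$\tfrac12\big(\|x+z\|^p+\|x-z\|^p\big)\le\|x\|^p+b_pr^q .$$
For $p\le2$, this follows from $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$. For $p>2$, it follows from Taylor's theorem, since Hölder's inequality bounds the second derivative of $t\mapsto\|x+tz\|^p$ on $[-1,1]$ by $p(p-1)2^{p-2}r^2$.

Integrating over $B$ gives $\int\sqrt{g(x+z)g(x-z)}\,dx\ge\frac12e^{-4b_pr^qd}$. Let $v$ be $g$ conditioned on $B$. When $8b_pr^q\le1/2$ and $d\ge7$,
$$o(v)\ge\tfrac18e^{-8b_pr^qd}-2e^{-d}\ge\tfrac1{16}e^{-8b_pr^qd}.$$
This completes the proof. ∎

**Corollary 2.** *For the $L^p$ norm and $0<r\le1/2$, let $\Gamma$ be the infimum of $\sup_v|\beta(D^+*v)-\beta(D^-*v)|$ over balanced pairs with $R_\epsilon(D^+)=0$ and $R_{r\epsilon}(D^-)=1-1/K$. Then*
$$\tfrac12c_p\,e^{-c_p'r^qd}\le\Gamma\le48K\,e^{-r^qd/2400}.$$
*In particular, for fixed $p$ and $K$, we have $\Gamma\to0$ if and only if $r\,d^{\max(1/2,1/p)}\to\infty$.*

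*Proof.* The upper bound follows from Theorem 1, or is trivial if it is at least 1. For the lower bound, the kernel of Theorem 2 gives $\beta(D^+*v)=0$, while $R_{r\epsilon}(D^-)\ge1/2$. ∎

This also measures the room for improving the kernel of [1] in $L^\infty$. On two equally likely points $\pm r\epsilon(1,\dots,1)$ with different labels, the uniform kernel gives Bayes error $(1-r)^d/2$. It therefore loses a factor of order $d$ in the radius. The squared-cosine kernel reduces the loss to order $\sqrt d$, and no family of kernels reduces its order further.

*RQ3: Does the second convolution in [1] avoid the limit?* The CIFAR-10 figure in [1] is $1-\zeta_D$, where $\zeta_D$ involves a further step. Each input of $D*v$ is given its most likely label, and the result is convolved again with the uniform kernel $v$. Let $\mathbb K^\dagger$ be the set where more than one label then has positive density. The quantity $\zeta_D$ is the mass of $\mathbb K^\dagger$ under $D*v$, plus the Bayes error of $D*v$ incurred outside $\mathbb K^\dagger$.

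This quantity uses the location of the decision boundary, so Corollary 1 does not cover it. However, it does not give a valid bound for every distribution.

**Proposition 1.** *For every norm and $0<\delta<1/2$, there is a two-class distribution with $1-\zeta_D\le2\delta$ on which a constant classifier has certified robust accuracy $1-\delta$.*

*Proof.* Take $\epsilon=1$. Let class 1 be uniform on $\delta B$ with prior $1-\delta$, and let class 2 be uniform on $5B$. In $D*v$, label 1 is the most likely on $(1-\delta)B$, and label 2 is the most likely on $4B\setminus(1+\delta)B$. The density is positive on both regions.

If $\delta<\|x\|\le1+\delta$, then $x+B$ meets both regions in positive volume, so $x\in\mathbb K^\dagger$. The convolved density of class 1 is supported in $(1+\delta)B$ and is at most $1/|B|$. Hence $\zeta_D\ge(1-\delta)(1-\delta^d)\ge1-2\delta$. The classifier that always predicts 1 is robust on all of class 1. ∎

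## 5 Related Works

The closest work is that of Zhang and Sun [1], who later extended their analysis to probabilistic robustness [7]. For two classes, the optimal robust error has an exact description through optimal transport [8, 9], in which the displacement of an input depends on its location. Theorem 1 shows that displacements independent of location cannot replace it, even when all of them are examined together. For two balanced classes, $1-2\beta(D*v)$ is the blurred total variation distance studied by Hore and Barber [10]. They identify obstacles to inferring it from finite samples, whereas our obstacle concerns its population values.

A gap of order $\sqrt d$ between random and adversarial perturbations is known for classifiers with nearly flat boundaries [11], and has been connected to Gaussian isoperimetry [12]. In the flat case, robustness to noise still determines adversarial robustness after rescaling. Dimension-dependent limits on randomised smoothing [13, 14] concern certificates obtained from one noise distribution, and show a loss of order $d^{1/2-1/p}$ for $p>2$. Ettedgui et al. [2] show that several noise distributions can overcome such limits for a fixed classifier. Our limit concerns the data distribution, applies to all noise distributions jointly, and holds in every norm, including $L^2$. We know of no earlier result of this kind. It is related in spirit to the use of error-correcting codes by Khot and Naor [15] to show that transport distances embed poorly into $L_1$.

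Several proof techniques are borrowed. The scattered model is a random code with expurgation, as in [16]. Deriving small-set expansion from a norm inequality follows [17]. The exchange of rows is Lindeberg's method, and Step 3 of Lemma 3 is Maurey's empirical method [18]. Theorem 2 uses known smoothing arguments, and its squared-cosine density comes from [19]. Its role here is to show that Theorem 1 is tight.

## 6 Conclusion

We have shown that perfect robustness and chance-level robustness can produce exponentially close Bayes errors under every convolution. For $L^p$ vicinities, we have determined the order of the exponent and the radius ratio at which the two cases become distinguishable.

These are worst-case results. Our distributions have exponentially many components, and they do not decide the optimal accuracy on natural images. They do show that a tight bound for such data needs either assumptions on the distribution or information beyond approximate values of its convolved Bayes errors.
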